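\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\Hb}{\mathsf H_{\mathsf b}}
\newcommand{\ri}{r_{\mathsf i}}
\newcommand{\ro}{r_{\mathsf o}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmin}{d_{\min}}
\DeclareMathOperator{\atanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Typical Weight Distribution of Binary Protograph Codes and of Raptor Codes with Two-Stage Precodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average distance spectrum of an ensemble bounds the spectrum of its members from one side only. In this paper the growth rate of the cumulative weight distribution of almost every code is determined, at all normalized weights up to $1/2$, for two families of binary codes. For uniformly random lifts of any protograph, Raptor-like protographs included, it equals the growth rate of the average. The second family consists of fixed-rate Raptor codes with bounded output degrees, whose precode is a systematic LDPC code followed by a dense random code of linear redundancy. Here a variational formula gives the growth rate and the limit of the normalized minimum distance. A linear random precode of the same rate gives an upper bound on this distance, and the bound is strict whenever it is positive and below the Gilbert--Varshamov distance. The proofs rest on a new entropy inequality for pairs of even-weight words.
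\end{abstract}

\section{Introduction}

A Raptor code \cite{shok} passes the output of a precode through a Luby transform (LT) encoder \cite{luby}. In the standardized binary code \cite{rfc} the precode has two systematic stages, a low-density parity-check (LDPC) stage and a dense one. Protograph-based Raptor-like codes \cite{pbrl} have a similar architecture, with all connections prescribed by a small base graph. When such a code is used at a fixed rate, one graph is drawn and kept. Its error floor under maximum likelihood (ML) decoding depends on the weight distribution of that particular graph.

What is usually computed is an ensemble average. L\'azaro, Paolini, Liva and Bauch \cite{laz15,laz16} found its growth rate for fixed-rate Raptor codes with a linear random precode. They conjectured that this model gives a first approximation for codes with two-stage precodes. For protographs the average is also known, and its zero crossing is a standard design parameter \cite{div,mitchell}. Like Gallager's original argument \cite{gal}, these calculations give only lower bounds on the minimum distance. They do not show that the counted codewords exist, and for irregular ensembles the replica analysis of Di, Montanari and Urbanke \cite{dmu} indicates that atypical graphs dominate the average.

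The natural tool for proving existence is the second moment. Rathi \cite{rathi} and Barak and Burshtein \cite{barak} applied it to regular LDPC ensembles. Their conclusions depend on the location of the maximum in a nonconcave problem over pairs of codewords, which has to be checked for the parameters at hand. Silas \cite{silas} has recently used second moments to study list sizes of random LDPC codes. Ruozzi \cite{ruozzi} bounded the weight enumerator polynomial from below by its Bethe approximation, but the exponent of this polynomial determines only the concave envelope of the spectrum. At weight zero the question concerns the rank of a sparse matrix, which was found in \cite{rank} for graphs with one edge type.

In this paper we solve the optimization over pairs for all binary Tanner graphs at once. Theorem~\ref{th:ent} bounds the joint entropy of two dependent even-weight words by the entropies of two single words, neither of them heavier than the original. It has the following consequences, at all normalized weights in $[0,1/2]$ and whether or not the spectrum is concave.
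\begin{itemize}
\item For every protograph, almost every lift has the cumulative growth rate of the ensemble average (Theorem~\ref{th:proto}). Whenever the union bound shows that the normalized minimum distance reaches the zero crossing, the zero crossing is therefore its exact limit.
\item For every multi-edge type ensemble with bounded check degrees and a bounded second moment of the variable degrees, a variational formula counts the words that violate a vanishing fraction of the checks. If the ensemble has a systematic encoder of bounded depth, it counts the codewords (Theorem~\ref{th:met}).
\item For Raptor codes with bounded output degrees and a two-stage precode whose dense stage has linear size, we obtain the limit of the normalized minimum distance (Theorem~\ref{th:dist}). We then compare it with the linear random model of \cite{laz15} (Theorem~\ref{th:comp}).
\end{itemize}

The other tools are known. Replacing a conditional entropy by one bias of equal entropy is the device of Mrs.\ Gerber's lemma \cite{wz}. We use small subgraph conditioning \cite{rw,jlr}, which was applied to lifts in \cite{gjr}, and we condition on local neighborhoods as in \cite{bc}. We combine a weak second moment bound with concentration as in \cite{frieze,bbs}.

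Section~\ref{sec:pre} defines the ensembles, and Section~\ref{sec:ent} proves the entropy inequality. Sections~\ref{sec:proto} and~\ref{sec:met} derive the distance spectra. Section~\ref{sec:reg} treats the minimum distance of Raptor codes, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Logarithms and entropies are in base $2$. The binary entropy function is $\Hb$, and $\psi:[0,1]\to[0,1/2]$ is its inverse. A binary vector is \emph{even} if it has even weight. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''.

A Tanner graph $G$ has variables $i$ of degree $d_i$ and checks $a$ of degree $d_a$. Parallel edges are allowed, and the sockets of each check are numbered. The variable on edge $e$ is $i(e)$. There are $n$ transmitted variables, and the others are punctured. A \emph{word} assigns a bit to every variable, and its \emph{weight} is its number of ones on transmitted variables. A codeword satisfies all checks. We denote by $N(\delta)$ the number of codewords of weight at most $\delta n$, and by $\dmin$ the least weight of a nonzero codeword.

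\emph{Protograph ensembles.} Fix a Tanner graph $P$ with $n_0\geq1$ transmitted variables. A random lift takes $M$ copies of each node and replaces each edge by an independent uniform perfect matching. Thus $n=n_0M$.

\emph{Multi-edge type ensembles} \cite{ru}. There are finitely many edge types. The \emph{kind} of a check is the list of the types of its sockets, of which it has between $1$ and a constant $D$. The kind of a variable records its number of sockets of each type and whether it is transmitted. The sockets of each type are matched uniformly and independently. We assume that the number of nodes of each kind, divided by $n$, converges, and that
\begin{equation}\label{eq:mom}
\sum_i(1+d_i^2)=O(n).
\end{equation}
If the kinds are random and these assumptions hold in probability, we condition on the kinds.

The ensemble is \emph{layered} if its checks can be split into a bounded number of layers with the following property. Each check has its own parity variable, which is joined to it by one edge and is otherwise adjacent only to checks of later layers. The remaining variables are information bits.

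\emph{Raptor ensembles.} Let $0<r<1$, $\kappa\geq0$ and $\rho>0$. The precode appends two groups of parity symbols to $k=rn$ source symbols. Each of $\kappa n$ \emph{sparse} parity symbols is the sum of $j$ source symbols. All source symbols are used equally often, and the sockets are matched uniformly. Each of $\rho n$ \emph{dense} parity symbols is an independent uniform linear combination of the source symbols. This gives $h=\ri n$ intermediate symbols, where $\ri=r+\kappa+\rho$, and the precode has rate $\ro=r/\ri$. Each of the $n$ output symbols independently draws a degree from $\Omega$ and adds that many uniformly chosen intermediate symbols. We assume that $\Omega(x)=\sum_{d\geq1}\Omega_dx^d$ is a polynomial.

We let the LT encoder sample with replacement. Sampling without replacement, given the output degrees, amounts to conditioning on an event of probability bounded away from zero, so all results hold for it as well. The \emph{sparse graph} of a Raptor code is its Tanner graph with the dense checks left out. It belongs to a layered ensemble with two layers, whose information bits are the source symbols and the dense parity symbols.

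\begin{mydef}
For $\eta\in[0,1]^d$, let $\Phi(\eta)$ be the largest entropy of a random even vector $Y\in\mathbb F_2^d$ with $\Pr\{Y_u=1\}\leq\psi(\eta_u)$ for all $u$. The unique maximizer is called the \emph{optimal law}. For a Tanner graph $G$ and numbers $\eta_i\in[0,1]$, put
\begin{equation}\label{eq:S}
S_G(\eta)=\sum_a\Phi(\eta_{\partial a})-\sum_i(d_i-1)\eta_i,\qquad
W_G(\eta)=\sum_{i\ \mathrm{transmitted}}\psi(\eta_i),
\end{equation}
where $\eta_{\partial a}$ lists the values $\eta_{i(e)}$ on the edges of $a$.
\end{mydef}

The function $S_G$ is the Bethe entropy \cite{vontobel}, written in entropy coordinates and with the marginal constraints relaxed to inequalities. An entry $\eta_u=0$ can be deleted without changing $\Phi$.

\section{Entropy of a Pair of Even Words}\label{sec:ent}

\subsection{One Word}

\begin{lemma}\label{lem:phi}
The function $\Phi$ has the following properties.
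\begin{enumerate}
\item[(a)] Every random even vector satisfies $H(Y)\leq\Phi(H(Y_1),\dots,H(Y_d))$.
\item[(b)] $\Phi$ is nondecreasing and $1$-Lipschitz in each coordinate.
\item[(c)] $\Phi(\eta)\geq\sum_u\eta_u-1$, with strict inequality if all $\eta_u<1$.
\item[(d)] For $d\geq4$ and $s\in[0,1]$, we have $\Phi(\eta_1,\eta_2,s)+\Phi(s,\eta_3,\dots,\eta_d)-s\leq\Phi(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\geq0$, let $Z_0(\theta)$ and $Z_1(\theta)$ be the sums of $2^{-\theta\cdot y}$ over even and odd $y$. Then $Z_0-Z_1=\prod_u(1-2^{-\theta_u})\geq0$. With $p_u=\psi(\eta_u)$, convex duality gives
\begin{equation}\label{eq:dual}
\Phi(\eta)=\inf_{\theta\geq0}\,[\log Z_0(\theta)+\theta\cdot p].
\end{equation}

(a) Complement the coordinates of $Y$ whose mean exceeds $1/2$. The resulting vector has a fixed parity $b$ and means $p_u=\psi(H(Y_u))$. Hence $H(Y)\leq\log Z_b(\theta)+\theta\cdot p$ for all $\theta\geq 0$, and $Z_b\leq Z_0$.

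(b) Monotonicity and the case $d=1$ are clear. Otherwise fix $\theta'=(\theta_2,\dots,\theta_d)$ and minimize over $\theta_1$ in \eqref{eq:dual}. Up to a term independent of $\eta_1$, the result is
\[
\max_{0\leq x\leq\eta_1}\Big[x-\psi(x)\log\frac{Z_0(\theta')}{Z_1(\theta')}\Big].
\]
The subtracted term is nondecreasing in $x$, so this maximum is $1$-Lipschitz in $\eta_1$. The infimum over $\theta'$ keeps that property.

(c) Substituting $\tau_u=(1-2^{-\theta_u})/(1+2^{-\theta_u})$ in \eqref{eq:dual} yields
\[
\Phi(\eta)=\sum_u\eta_u-1+\inf_{\tau\in[0,1)^d}\Big[\log\Big(1+\prod_u\tau_u\Big)+\sum_u \mathsf D\Big(p_u\Big\|\frac{1-\tau_u}{2}\Big)\Big],
\]
where $\mathsf D$ is the relative entropy. The bracket is nonnegative and lower semicontinuous on $[0,1]^d$. It can vanish only if $\tau_u=1-2p_u$ for all $u$ and some $\tau_u=0$.

(d) Let $s$ be the smallest maximizer of the left-hand side. In the two optimal laws, the shared coordinate has entropies $s_1,s_2\leq s$. Replacing $s$ by $\min(s_1,s_2)$ leaves one term $\Phi$ unchanged, so by (b) it does not decrease the left-hand side. Hence $s_1=s_2=s$, and the shared bit has mean $\psi(s)$ under both laws. Couple the laws so that they are conditionally independent given this bit. The other $d$ bits form an even vector that is admissible for $\Phi(\eta)$, and its entropy equals the left-hand side.
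\end{proof}

The next lemma removes the slack in the relaxed constraints.

\begin{lemma}\label{lem:tight}
Given $G$ and $\eta$, let $\zeta_e\leq\eta_{i(e)}$ be the entropy of coordinate $e$ under the optimal law of its check. Put $\eta_i^+=\min_{e:\,i(e)=i}\zeta_e$, with $\eta^+_i=\eta_i$ if $d_i=0$. Then $S_G(\eta^+)\geq S_G(\eta)$.
\end{lemma}

\begin{proof}
Replacing the arguments of $\Phi$ at a check by the values $\zeta_e$ does not change it. By Lemma~\ref{lem:phi}(b), the first sum in \eqref{eq:S} therefore loses at most $\sum_e(\zeta_e-\eta^+_{i(e)})$. At a variable $i$ with $d_i\geq1$, one of these terms is zero and the others are at most $\eta_i-\eta_i^+$. The second sum in \eqref{eq:S} makes up for this loss.
\end{proof}

\subsection{Two Words}

The function $\Phi$ is not concave, so the following lemma is not an instance of Jensen's inequality. Its proof uses the fact that two distinct even words of length three differ in exactly two positions.

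\begin{lemma}\label{lem:three}
Let $V,V'$ be jointly distributed even vectors of length three, and let $\eta_u=H(V'_u|V_u)$. Then $H(V'|V)\leq\Phi(\eta)$.
\end{lemma}

\begin{proof}
We keep the law of $V$ and the numbers $\eta_u$ fixed, and we vary the kernel $K(y|v)=\Pr\{V'=y|V=v\}$. Only values of $V$ and $V_u$ of positive probability are considered. Put
\[
m_u(b)=\E[(-1)^{V'_u}\mid V_u=b].
\]
For $\eps\in(0,1)$ let $\alpha=1-\eps$ and $g(x)=\eps\log(1+2^{x/\eps})$, and define
\[
J(K)=H(V'|V)-\sum_ug\Big(\E\,\Hb\Big(\frac{1-\alpha m_u(V_u)}2\Big)-\eta_u\Big)+\eps\sum_u\E\,m_u(V_u).
\]
We claim that $J$ has a maximizer for which $K(\cdot|v)$ does not depend on $v$.

Take any maximizer, and replace each $K(\cdot|v)$ by the optimal law for its three marginal entropies. By Lemma~\ref{lem:phi}(a), $H(V'|V)$ does not decrease. Each $m_u(b)$ is replaced by a number at least $|m_u(b)|$. We thus obtain a maximizer with all $m_u(b)\geq0$.

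The entropy has infinite slope at the boundary of the simplex, and the other terms of $J$ are smooth. So each $K(\cdot|v)$ is positive on all four even words. Stationarity gives
\[
K(y|v)\propto\exp\Big(\sum_u\theta_u(v_u)(-1)^{y_u}\Big),\qquad
\theta_u(b)=\eps\ln2+c_u\atanh(\alpha m_u(b))>0 .
\]
Here $c_u>0$ is $\alpha$ times the derivative of $g$ in the $u$th term, and it does not depend on $b$.

Let $\lambda$ be the largest of the ratios $\theta_u(b)/\theta_u(b')$. Suppose that $\lambda>1$, and that it is attained at $u=1$ by the bits $b\neq b'$. Under $K(\cdot|v)$, the mean of $(-1)^{y_1}$ is $\tanh L(v)$, where
\[
L(v)=\theta_1(v_1)+\atanh\big(\tanh\theta_2(v_2)\tanh\theta_3(v_3)\big).
\]
For $0<q<1$ the function $f_q(x)=\atanh(q\tanh x)$ is increasing and concave on $[0,\infty)$ and vanishes at $0$. Hence $f_q(\lambda x)\leq\lambda f_q(x)$. If $v$ and $\tilde v$ are even, with $v_1=b$ and $\tilde v_1=b'$, they differ in exactly one of the other two positions. It follows that $L(v)\leq\lambda L(\tilde v)$ for every such pair.

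The number $x_b=\atanh m_1(b)$ lies between the extreme values of $L$ on $\{v_1=b\}$, and likewise for $b'$. Therefore $x_b\leq\lambda x_{b'}$, and
\[
\theta_1(b)=\eps\ln2+c_1f_\alpha(x_b)<\lambda\big(\eps\ln2+c_1f_\alpha(x_{b'})\big)=\lambda\theta_1(b').
\]
This contradiction shows that $\lambda=1$, which proves the claim.

Let $Y$ have the law given by this constant kernel. Since $g(x)\geq\max(x,0)$, Lemma~\ref{lem:phi}(a) and (b) give
\[
\max_KJ(K)\leq H(Y)-\sum_u\max\{H(Y_u)-\eta_u,0\}+3\eps\leq\Phi(\eta)+3\eps .
\]
For the original kernel, $J$ tends to $H(V'|V)$ as $\eps\to0$.
\end{proof}

\begin{theorem}\label{th:ent}
Let $V,V'$ be jointly distributed even vectors of any length $d$. Put $\eta_u=H(V_u)$ and $\eta'_u=H(V'_u|V_u)$. Then
\[
H(V,V')\leq\Phi(\eta)+\Phi(\eta').
\]
\end{theorem}

\begin{proof}
For $d\leq2$ equality holds. For $d=3$, add Lemma~\ref{lem:phi}(a) and Lemma~\ref{lem:three}. For $d\geq4$ let $U=V_1+V_2$, $A=(V_1,V_2,U)$ and $C=(U,V_3,\dots,V_d)$, and define $U',A',C'$ from $V'$ in the same way. Submodularity of the entropy gives
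\[
H(V,V')\leq H(A,A')+H(C,C')-H(U)-H(U'|U).
\]
Apply the induction hypothesis to the first two terms. Then use Lemma~\ref{lem:phi}(d) twice, with $s=H(U)$ and with $s=H(U'|U)$.
\end{proof}

\section{Distance Spectrum of Protograph Ensembles}\label{sec:proto}

\subsection{Average Weight Enumerator}

Let $X_w$ be the number of codewords of the lift with $w_i$ ones among the copies of each variable $i$ of $P$. Let $Z_a(w)$ be the number of $M\times d_a$ binary arrays with even rows and column sums $w_{i(e)}$. As in \cite{div},
\begin{equation}\label{eq:first}
\E X_w=\prod_i\binom M{w_i}^{1-d_i}\prod_aZ_a(w).
\end{equation}
Define
\[
B_P(\delta)=\frac1{n_0}\max\{S_P(\eta):W_P(\eta)\leq n_0\delta\}.
\]
Sort the arrays by the empirical law of their rows, and apply Lemma~\ref{lem:phi}(a) with $\eta_i=\Hb(w_i/M)$. This gives
\begin{equation}\label{eq:avg}
\E N(\delta)\leq2^{nB_P(\delta)+O(\log n)}.
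\end{equation}

\subsection{Growth Rate of Almost Every Lift}

We use small subgraph conditioning in the following form \cite[Theorem~9.12 and Lemma~9.17]{jlr}. Let $X\geq0$, and let $(Y_\omega)$ be a countable family of counts, all depending on $M$. Suppose that the $Y_\omega$ converge jointly to independent Poisson variables with means $\lambda_\omega>0$. Suppose that, under the law reweighted by $X/\E X$, their joint factorial moments converge to those of independent Poisson variables with means $\lambda_\omega(1+\beta_\omega)$, where $\beta_\omega>-1$. If
\begin{equation}\label{eq:ssc}
\frac{\E X^2}{(\E X)^2}\to\exp\Big(\sum_\omega\lambda_\omega\beta_\omega^2\Big)<\infty,
\end{equation}
then $X/\E X$ converges in law to an almost surely positive limit.

\begin{theorem}\label{th:proto}
For every binary protograph $P$ and every $\delta\in[0,1/2]$,
\[
\frac1n\log N(\delta)\to B_P(\delta)=\lim_{n\to\infty}\frac1n\log\E N(\delta)\qquad\text{in probability.}
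\]
\end{theorem}

\begin{proof}
By \eqref{eq:avg} and Markov's inequality, only a lower bound on $N(\delta)$ is needed. Fix $c>0$ and let $\eta$ maximize $S_P(\eta)-c\sum_i\eta_i$ subject to $W_P(\eta)\leq n_0\delta$. Then $S_P(\eta)\geq n_0B_P(\delta)-O(c)$, and
\begin{equation}\label{eq:gap}
S_P(\eta')\leq S_P(\eta)-c\sum_i(\eta_i-\eta'_i)\qquad\text{whenever }0\leq\eta'\leq\eta .
\end{equation}
Put $p_i=\psi(\eta_i)$, $w_i=2\lfloor Mp_i/2\rfloor$ and $X=X_w\leq N(\delta)$. We show that \eqref{eq:gap} alone implies $X\geq2^{MS_P(\eta)-o(M)}$ w.h.p. Letting $c\to0$ then proves the theorem.

\emph{Step 1: reduction.} By \eqref{eq:gap} and Lemma~\ref{lem:tight} we have $\eta^+=\eta$. So the optimal law $\mu_a$ of each check has means exactly $p_{i(e)}$. Delete the variables with $\eta_i=0$, and then the checks without edges. No check of degree one remains, since its optimal law would have mean zero.

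A check of degree two cannot have both edges on one variable $i$. It would contribute $\eta_i$ to $S_P$, and the other checks have only $d_i-2$ edges to $i$. Lowering $\eta_i$ would then not decrease $S_P$, contrary to \eqref{eq:gap}. If a check of degree two joins $i\neq i'$, then $\eta_i=\eta_{i'}$. We delete the check and merge $i$ with $i'$. This preserves $S_P(\eta)$, condition \eqref{eq:gap} and the law of $X$.

After repeating this step, we may assume that all $p_i>0$ and all $d_a\geq3$. The constraints that define $\Phi$ are then strictly feasible, so $\mu_a(y)\propto2^{-\theta\cdot y}$ on even words, with finite $\theta$. The even words generate the lattice of integer vectors with even sum, which contains the column sums $(w_{i(e)})$. The local limit theorem gives $Z_a(w)=\Theta(M^{-d_a/2}2^{MH(\mu_a)})$. If $\nu$ is the number of variables of $P$, then \eqref{eq:first} gives
\begin{equation}\label{eq:EX}
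\E X=\Theta\big(M^{-\nu/2}2^{MS_P(\eta)}\big).
\end{equation}

\emph{Step 2: large overlaps.} Sort pairs of codewords by their numbers $o_i$ of common ones. The count that gave \eqref{eq:first} now gives
\begin{equation}\label{eq:second}
\frac{\E X^2}{(\E X)^2}=\sum_o\prod_iq_i(o_i)^{1-d_i}\prod_aQ_a(o).
\end{equation}
Here $q_i$ is the law of the overlap of two independent uniform $w_i$-subsets of $\{1,\dots,M\}$. Similarly, $Q_a$ is the joint law of the column overlaps of two independent uniform arrays counted by $Z_a(w)$.

The numbers $w_i$ and $o_i$ determine an empirical law of two bits. Let $I_i$ be its mutual information, and put $\hat\eta_i=\Hb(w_i/M)\leq\eta_i$. By Theorem~\ref{th:ent} and \eqref{eq:gap}, the expected number of pairs with overlaps $o$ is at most a polynomial factor times
\[
2^{M[S_P(\hat\eta)+S_P(\hat\eta-I)]}\leq2^{M[2S_P(\eta)-c\sum_iI_i]}.
\]

For $o/M$ in a small fixed neighborhood of $(p_i^2)$, the polynomial factor is $O(M^{-3\nu/2})$. Indeed, the multinomial coefficient of each variable has a prefactor $\Theta(M^{-3/2})$ and appears to the power $1-d_i$. The number of pairs of arrays at a check has a prefactor $O(M^{-3d_a/2})$, by the local limit theorem for bounded exponential tilts of $\mu_a\otimes\mu_a$. The relevant lattice has full rank, as shown in Step~3.

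Put $z_i=(o_i-Mp_i^2)/(\sqrt M\,p_i(1-p_i))$. By \eqref{eq:EX} and Pinsker's inequality, the terms of \eqref{eq:second} in this neighborhood are $O(M^{-\nu/2}e^{-c'\|z\|^2})$ for some $c'>0$. The other terms have an exponentially small sum.

\emph{Step 3: central overlaps.} Let $Y,Y'$ be independent with law $\mu_a$, and let $YY'$ be their coordinatewise product. The values of $(Y,Y',YY')$ generate the lattice of integer vectors whose first two blocks have even sums. To see this, take $Y=110\dots0$ and $Y'=1010\dots0$, and subtract $(Y,0,0)$ and $(0,Y',0)$ to get a unit vector in the third block. This lattice has index $4$, the square of the index for a single word.

The products $(Y_e-p_{i(e)})(Y'_e-p_{i(e)})$ are uncorrelated with $Y$ and $Y'$. Their correlation matrix $C_a$ has entries $R_{ee'}^2$, where $R_{ee'}$ is the correlation coefficient of $Y_e$ and $Y_{e'}$. By the local limit theorem, $Q_a$ is asymptotically the Gaussian density with covariance $C_a$ in the coordinates $z_{i(e)}$, uniformly for bounded $z$. Likewise $q_i$ is asymptotically standard Gaussian in $z_i$.

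Let $C$ be the block diagonal matrix with blocks $C_a$, and let $A$ be the edge--variable incidence matrix of $P$. Step~2 allows dominated convergence in \eqref{eq:second}, and we obtain the finite limit
\[
\frac{\E X^2}{(\E X)^2}\to\Big[\det C\,\det\big(\mathbf I+A^{\top}(C^{-1}-\mathbf I)A\big)\Big]^{-1/2}.
\]
The matrix $T=(C-\mathbf I)(AA^{\top}-\mathbf I)$ has nonnegative entries, and
\[
\mathbf I-T=C\,[\mathbf I+(C^{-1}-\mathbf I)AA^{\top}].
\]
So the limit equals $\det(\mathbf I-T)^{-1/2}$. This identity is a form of the Bethe--zeta formula of \cite{wf}.

\emph{Step 4: cycles.} A cycle of length $2\ell$ in the lift projects to a closed walk $e_1,e_1',\dots,e_\ell,e_\ell'$ in $P$. Here $e_u\neq e_u'$ share a check and $e_u'\neq e_{u+1}$ share a variable, with indices modulo $\ell$. Let $\omega$ be a class of such walks under rotation and reversal, and let $Y_\omega$ count the cycles above it. Each walk has on average $1+o(1)$ lifts that are cycles, so $\E Y_\omega\to\lambda_\omega=|\omega|/(2\ell)$.

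The law reweighted by $X$ is generated as follows. Fix a word with weights $w$, draw a uniform array for each check, and match each class of edges uniformly subject to equality of the bits. The empirical law of the rows of each array tends to $\mu_a$.

Prescribe bits $b_1,\dots,b_\ell$ on the variables of a walk. Let $\pi_u(b_u)$ and $\pi_u(b_u,b_{u+1})$ be their probabilities under the optimal laws. There are asymptotically $M\pi_u(b_u)$ choices for the $u$th variable and $M\pi_u(b_u,b_{u+1})$ choices for the $u$th check. Each of the two edges at the $u$th variable is present with probability asymptotic to $1/(M\pi_u(b_u))$. The mean number of cycles above the walk therefore tends to
\[
\sum_{b}\prod_u\frac{\pi_u(b_u,b_{u+1})}{\pi_u(b_u)}=1+\beta_\omega,\qquad\beta_\omega=\prod_uR_{e_ue'_u}.
\]
The equality holds because each transition matrix is $\mathrm{diag}(1,R_{e_ue_u'})$ in the bases formed by the constant and the standardized bit. As $\mu_a$ is positive on all even words and $d_a\geq3$, we have $|\beta_\omega|<1$.

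Under both laws the same count factorizes over vertex-disjoint cycles. Unions of distinct overlapping cycles have more edges than nodes and contribute $O(1/M)$. This gives the required limits of the factorial moments, and hence the Poisson limits. Moreover,
\[
\sum_\omega\lambda_\omega\beta_\omega^2=\sum_{\ell\geq1}\frac{\tr T^\ell}{2\ell}.
\]

Condition $X$ on finitely many $Y_\omega$. Jensen's inequality and Fatou's lemma show that the limit in Step~3 is at least the exponential of each partial sum of $\sum_\omega\lambda_\omega\beta_\omega^2$. So the series converges. By the Perron--Frobenius theorem, $T$ then has spectral radius less than one, and the series equals $-\frac12\ln\det(\mathbf I-T)$. This proves \eqref{eq:ssc}. Hence $X\geq\E X/M$ w.h.p., and \eqref{eq:EX} completes the proof.
\end{proof}

\begin{corollary}
Suppose that $B_P(1/2)>0$, and let $\bar\delta=\inf\{\delta:B_P(\delta)>0\}$ be the zero crossing of the average spectrum. Then $\dmin\leq(\bar\delta+\eps)n$ w.h.p.\ for every $\eps>0$. If also $\E N(\delta)\to1$ for every $0\leq\delta<\bar\delta$, then $\dmin/n\to\bar\delta$ in probability.
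\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{th:proto}, and the lower bound from Markov's inequality.
\end{proof}

\section{Distance Spectrum of Multi-Edge Type Ensembles}\label{sec:met}

When the degrees fluctuate, as in an LT code, the value $\eta_i$ must depend on the neighborhood of $i$. Let the \emph{$0$-color} $c_0$ of a node be its kind. The \emph{$s$-label} of an edge that joins variable $i$ to socket $u$ of check $a$ is $(c_s(i),u,c_s(a))$. The \emph{$(s+1)$-color} $c_{s+1}$ of a node consists of its $s$-color and the multiset of the $s$-labels of its edges. A \emph{$t$-local rule} is an assignment $\eta_i\in[0,1]$ that depends only on $c_t(i)$.

The graph converges locally to a multi-type Galton--Watson tree \cite{ru,bc}. For each $t$, the numbers of nodes of each $(t+1)$-color, divided by $n$, are therefore w.h.p.\ within $o(1)$ of their limits in $\ell^1$. We call such graphs \emph{$t$-typical}. Since $\sum_id_i\eta_i=\sum_e\eta_{i(e)}$, the expressions in \eqref{eq:S} are sums of bounded functions of colors. On $t$-typical graphs, $S_G(\eta)/n$ and $W_G(\eta)/n$ thus converge, uniformly over $t$-local rules, to expectations $S(\eta)$ and $W(\eta)$ on the tree.

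\begin{mydef}
For $\delta\geq0$ let
\[
B_t(\delta)=\sup\{S(\eta):\eta\text{ is $t$-local},\ W(\eta)\leq\delta\},\qquad B(\delta)=\sup_tB_t(\delta).
\]
\end{mydef}

\begin{lemma}\label{lem:cont}
For $0\leq\delta\leq\delta'\leq1/2$ we have $0\leq B(\delta')-B(\delta)\leq\Hb(\delta')-\Hb(\delta)$. The same holds for $B_t$, and both functions are constant beyond $1/2$.
\end{lemma}

\begin{proof}
Only the upper bound needs proof. By Lemma~\ref{lem:phi}(b), lowering one $\eta_i$ by $x$ decreases $S_G$ by at most $d_ix-(d_i-1)x=x$. Take a rule with $\delta<W(\eta)\leq\delta'$, and replace $\psi(\eta_i)$ by $\min\{\psi(\eta_i),y\}$ on the transmitted variables. The new weight $W(y)$ is at most $y$. The mean of the new $\eta_i$ over these variables has derivative $\Hb'(y)W'(y)\leq\Hb'(W(y))W'(y)$ almost everywhere. Lower $y$ until $W(y)=\delta$, and integrate.
\end{proof}

\subsection{Conditional Average Weight Enumerator}

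View $G$ as a map from check sockets to variables, and let $\F_s$ record the $(s+1)$-colors of all nodes. This determines the $s$-label of each check socket, and the number of sockets of each label that each variable receives. By induction on the depth, every map with these numbers produces the same colors up to depth $s+1$. Given $\F_s$, the graph is therefore uniform over these maps.

Let $\sigma$ be a word or a pair of words. Its \emph{$s$-profile} consists of the empirical laws of
\begin{itemize}
\item the symbols $\sigma_i$, over the variables of each $(s+1)$-color;
\item the patterns $\sigma_{\partial a}$, over the checks of each $(s+1)$-color;
\item the symbols $\sigma_{i(e)}$, over the edges of each $s$-label.
\end{itemize}
Write $H_i$, $H_a$ and $H_e$ for the entropy of the law of the class that contains $i$, $a$ or $e$. Put
\[
\Sigma_s(\sigma)=\sum_iH_i+\sum_aH_a-\sum_eH_e .
\]

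Given $\F_s$, the symbols of a fixed $\sigma$ are arranged uniformly on the sockets of each label. The expected number of $\sigma$ with a given attainable profile is thus a ratio of multinomial coefficients, with one factor for each color in the numerator and one for each label in the denominator. On typical graphs, finitely many classes cover all but an arbitrarily small fraction of the nodes and edges. The sum of $\log(1+\text{class size})$ over all classes is therefore $o(n)$. Hence there are $2^{o(n)}$ profiles, and
\begin{equation}\label{eq:count}
\E[\text{number of $\sigma$ with a given attainable $s$-profile}\mid\F_s]=2^{\Sigma_s+o(n)}.
\end{equation}

Call a word \emph{$(\delta,\gamma)$-good} if it has weight at most $(\delta+\gamma)n$ and violates at most $\gamma n$ checks. We write $o_\gamma(1)$ for a quantity that tends to $0$ with $\gamma$, uniformly in $t$ and $n$.

\begin{lemma}\label{lem:level}
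There is a constant $C_0$, depending only on the ensemble, with the following property. Let $t\geq1$, let $G$ be $t$-typical, and let $\sigma$ consist of $q\in\{1,2\}$ words, each $(\delta,\gamma)$-good. Then for some $s<t$,
\[
\Sigma_s(\sigma)\leq n\big[qB_t(\delta)+C_0t^{-1/2}+o_\gamma(1)+o(1)\big].
\]
\end{lemma}

\begin{proof}
Let $\sigma=(v,v')$, with $v'=0$ if $q=1$. Choose a uniform edge $e$, joining $i$ to socket $u$ of $a$. The entropies $H(\sigma_i|c_s(i))$ are nonincreasing in $s$ and lie in $[0,2]$. So for some $s<t$,
\[
H(\sigma_i|c_s(i))-H(\sigma_i|c_{s+2}(i))\leq4/t.
\]
Let $Z$ be any of $c_{s+1}(i)$, the $s$-label of $e$, and $(u,c_{s+1}(a))$. Then $Z$ determines $c_s(i)$. It is conditionally independent of $\sigma_i$ given $c_{s+2}(i)$, because that color determines the multiset of values of $Z$ on the edges at $i$. Hence $I(\sigma_i;Z|c_s(i))\leq4/t$.

Laws on at most four letters satisfy $|H(\mu)-H(\mu')|\leq6\sqrt{\mathsf D(\mu\|\mu')}$. Indeed, $x^2\log x^2$ is $3$-Lipschitz on $[0,1]$, and $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\leq \mathsf D(\mu\|\mu')$. Consequently, the entropies of the three conditional laws of $\sigma_i$ associated with an edge differ by $O(t^{-1/2})$ on average over the edges. The same is true for $v_i$, and by subtraction for the entropy of $v_i'$ given $v_i$.

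Let $\eta_i$ and $\eta_i'$ be the entropy of $v_i$ and the conditional entropy of $v_i'$ given $v_i$, both within the $(s+1)$-color class of $i$. These are $t$-local rules, and $H_i=\eta_i+\eta_i'$. The number $\psi(\eta_i)$ is at most the fraction of ones of $v$ in the class, and $\psi(\eta'_i)$ is at most that of $v'$. So both rules have $W_G\leq(\delta+\gamma)n$.

At each check, append to each of the two patterns its parity bit, and apply Theorem~\ref{th:ent} to the class of the check. By concavity of $\Hb$, the entropies of the appended bits add up to $o_\gamma(1)n$. Lemma~\ref{lem:phi}(b) and the preceding estimates give
\[
\sum_aH_a\leq\sum_a\big[\Phi(\eta_{\partial a})+\Phi(\eta'_{\partial a})\big]+O(nt^{-1/2})+o_\gamma(1)n .
\]
They also give $\sum_eH_e=\sum_id_i(\eta_i+\eta'_i)+O(nt^{-1/2})$. Up to these errors, $\Sigma_s(\sigma)$ is at most $S_G(\eta)+S_G(\eta')$. Typicality and Lemma~\ref{lem:cont} bound each term by $n(B_t(\delta)+o_\gamma(1)+o(1))$, and the second term is zero if $q=1$.
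\end{proof}

\subsection{Growth Rate of Almost Every Graph}

\begin{theorem}\label{th:met}
Consider a multi-edge type ensemble as in Section~\ref{sec:pre}, and let $\delta\in[0,1/2]$.
\begin{enumerate}
\item[(a)] For every $\eps>0$ and all sufficiently small $\gamma>0$, the number of $(\delta,\gamma)$-good words lies w.h.p.\ between $2^{n(B(\delta)-\eps)}$ and $2^{n(B(\delta)+\eps)}$.
\item[(b)] For all $t\geq1$ we have $0\leq B(\delta)-B_t(\delta)\leq C_0t^{-1/2}$.
\item[(c)] If the ensemble is layered, then $\frac1n\log N(\delta)\to B(\delta)$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Combine Lemma~\ref{lem:level} for $q=1$ with \eqref{eq:count} and Markov's inequality. W.h.p.\ the number of good words is at most
\begin{equation}\label{eq:upper}
2^{n[B_t(\delta)+C_0t^{-1/2}+o_\gamma(1)+o(1)]}.
\end{equation}

\emph{First moment.} Fix $\eps,\xi>0$. Take a local rule with $W(\eta)\leq\delta$ and $S(\eta)\geq B(\delta)-\eps$. The operation $\eta\mapsto\eta^+$ of Lemma~\ref{lem:tight} preserves locality and both inequalities. Under iteration, the limiting mean of $\eta_{i(e)}$ over the edges decreases and stays nonnegative, so at some step it drops by less than $\xi$. We may therefore assume that the limiting mean of $\eta_{i(e)}-\zeta_e$ is less than $\xi$.

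Choose $t$ larger than the depth of $\eta$, with $C_0t^{-1/2}\leq\eps$, and condition on a typical $\F_t$. Choose a word $v$ whose fraction of ones in each color class is $\psi(\eta_i)$, up to rounding. Choose bits on the check sockets whose patterns have the optimal law in each color class, again up to rounding. For each $t$-label, compare the number of ones on these sockets with the number supplied by $v$. Since $\psi$ is uniformly continuous, the differences add up to $(o_\xi(1)+o(1))n$. Change that many socket bits to remove them.

This produces an attainable $t$-profile, determined by $\F_t$, whose words are $(\delta,o_\xi(1)+o(1))$-good. By Fano's inequality the changes alter $\sum_aH_a$ by at most $(o_\xi(1)+o(1))n$. Hence $\Sigma_t\geq n(S(\eta)-o_\xi(1)-o(1))$. Let $X$ count the words with this profile. If $\xi$ was chosen small enough, \eqref{eq:count} gives
\[
\E[X|\F_t]\geq2^{n(B(\delta)-2\eps)}.
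\]

\emph{Second moment.} Let $U_s$ count the pairs of words with $\Sigma_s\leq n(2B(\delta)+2\eps)$. For small $\xi$, Lemma~\ref{lem:level} gives $X^2\leq\sum_{s<t}U_s$ on $t$-typical graphs, and typicality is determined by $\F_t$. By \eqref{eq:count}, the expectation of $U_s$ on typical graphs is at most $2^{n(2B(\delta)+2\eps+o(1))}$. Markov's inequality shows that w.h.p.
\[
\E[X^2|\F_t]\leq2^{n(2B(\delta)+3\eps)}.
\]
Let $\mathcal E$ be the set of graphs with at least $2^{n(B(\delta)-3\eps)}$ words that are $(\delta,\eps)$-good. The Paley--Zygmund inequality gives $\Pr\{G\in\mathcal E\}\geq2^{-8\eps n}$ for large $n$.

\emph{Concentration.} Let $\Delta$ be the least number of check sockets at which $G$ differs from a member of $\mathcal E$. A transposition in one of the matchings changes $\Delta$ by at most $2$. Azuma's inequality for random permutations gives $\Pr\{|\Delta-\E\Delta|\geq x\}\leq2e^{-cx^2/n}$, with $c>0$ depending only on the ensemble. Since $\Pr\{\Delta=0\}\geq2^{-8\eps n}$, we have $\E\Delta=O(\sqrt\eps\,n)$, and then $\Delta=O(\sqrt\eps\,n)$ w.h.p.

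Each changed socket affects one check. So w.h.p.\ $G$ itself has at least $2^{n(B(\delta)-3\eps)}$ words that are $(\delta,O(\sqrt\eps))$-good. As $\eps$ is arbitrary, this and \eqref{eq:upper} prove (a) and (b).

\emph{Layered ensembles.} A word is determined by its information bits and its syndrome. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, any $xn$ variables have $O(\sqrt x\,n)$ edges. Induction on the layers then gives a function $f$, with $f(\gamma)\to0$ as $\gamma\to0$, such that
\begin{equation}\label{eq:enc}
\text{changing at most $\gamma n$ information or syndrome bits changes at most $f(\gamma)n$ bits of the word.}
\end{equation}
Let $0\leq\delta'<\delta$, and map each $(\delta',\gamma)$-good word to the codeword with the same information bits. For small $\gamma$ the image has weight at most $\delta n$. Each codeword has at most $2^{o_\gamma(1)n}$ preimages, one for each syndrome. Letting $\gamma\to0$ and then $\delta'\to\delta$ proves (c) for $\delta>0$.

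For $\delta=0$, linearity gives $N(x)\leq N(0)2^{n\Hb(x)}$, and we let $x\to0$. In both cases the upper bound is part of (a).
\end{proof}

\section{Minimum Distance and Rate Regions}\label{sec:reg}

We return to the Raptor ensemble of Section~\ref{sec:pre}. From now on $B$ and $N$ refer to its sparse graph, and $\dmin$ refers to the complete code.

\begin{theorem}\label{th:dist}
If $B(0)<\rho$, the equation $B(\delta)=\rho$ has a unique solution $\delta^\star$, which lies in $(0,1/2)$. If $B(0)\geq\rho$, put $\delta^\star=0$. In both cases $\dmin/n\to\delta^\star$ in probability. For $\delta^\star<\delta\leq1/2$, the number of source words whose encoding has weight at most $\delta n$ is w.h.p.\ $2^{n(B(\delta)-\rho+o(1))}$.
\end{theorem}

\begin{proof}
The sparse graph has $(r+\rho)n$ information bits, so $B\leq r+\rho$ by Theorem~\ref{th:met}(c). The rule $\eta\equiv1$ shows that $B(1/2)=r+\rho$.

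Suppose that $B(\delta)<r+\rho$. The information words counted by $N(\delta)$ then form an exponentially small part of their cube. By Harper's theorem \cite{harper}, Hamming balls have the smallest neighborhoods. The $\gamma n$-neighborhood of this set is therefore larger than the set by an exponential factor. By \eqref{eq:enc}, $B(\delta+f(\gamma))>B(\delta)$ for all small $\gamma>0$. So $B$ increases strictly until it reaches $r+\rho$. It is continuous by Lemma~\ref{lem:cont}, which proves the first assertion.

Now fix the sparse graph. A codeword with nonzero source part satisfies the dense checks with probability $2^{-\rho n}$. For two such codewords, these events are independent if the source parts differ, and disjoint otherwise. At most $2^{\rho n}$ codewords have zero source part. The number of nonzero source words with output weight at most $\delta n$ thus has a mean between $N(\delta)2^{-\rho n}-1$ and $N(\delta)2^{-\rho n}$, and its variance is at most its mean. Apply Theorem~\ref{th:met}(c), together with Markov's inequality for $\delta<\delta^\star$ and Chebyshev's inequality for $\delta>\delta^\star$.
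\end{proof}

The parameters that give linear minimum distance are therefore exactly those with $B(0)<\rho$. For $\kappa=0$ the proof applies equally to the random parity-check precode of \cite{laz15}, since nonzero words satisfy its checks pairwise independently.

In contrast to the protograph case, the average can give the wrong region here. Take $\kappa=0$, $\Omega(x)=x$ and $\ri=1$. Then $B(0)=1/e$, the fraction of unused intermediate symbols, so the distance is linear exactly when $1-\ro>1/e$. The condition of \cite{laz15} requires $1-\ro>\max_x[\Hb(x)+\log(1-x)]$, and the bracket equals $0.4>1/e$ at $x=1/5$.

\begin{corollary}
Suppose that $\delta^\star>0$. On a binary-input memoryless symmetric channel with Bhattacharyya parameter $0<z\leq\delta^\star/(1-\delta^\star)$, the ML block error probability of the code is w.h.p.\ $z^{(\delta^\star+o(1))n}$.
\end{corollary}

\begin{proof}
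The probability of confusing two words at distance $\dmin$ is $z^{\dmin+o(n)}$, which gives the lower bound. For $\delta\geq\delta^\star$, Lemma~\ref{lem:cont} yields
\[
B(\delta)-\rho\leq(\delta-\delta^\star)\log\frac{1-\delta^\star}{\delta^\star}\leq(\delta-\delta^\star)\log\frac1z .
\]
The upper bound follows from the union--Bhattacharyya bound and Theorem~\ref{th:dist}, applied on a fine grid of weights.
\end{proof}

We can now compare a two-stage precode with the linear random model. Fix $\Omega$, $r$, $\kappa>0$ and $\rho>0$. Write $\delta^\star_j$ for the distance when each sparse parity symbol has $j$ summands. Write $\delta_{\mathsf R}$ for the distance when all $(\kappa+\rho)n$ parity symbols are dense. Put
\[
\delta_{\mathsf{GV}}=\psi(1-r),\qquad\delta_0=\tfrac12\big[1-\Omega(1-\rho/\ri)\big].
\]

\begin{theorem}\label{th:comp}
For every admissible $j$ we have $\delta_j^\star\leq\min\{\delta_{\mathsf R},\delta_0\}$. If $0<\delta_{\mathsf R}<\delta_{\mathsf{GV}}$, then $\delta_j^\star<\delta_{\mathsf R}$. As $j\to\infty$ through admissible values, $\delta^\star_j\to\min\{\delta_{\mathsf R},\delta_0\}$.
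\end{theorem}

\begin{proof}
Let $B_{\mathsf{LT}}$ be the function $B$ of the LT graph alone. A local rule for that graph is also a local rule for the sparse graph. Each sparse precode check adds
\begin{equation}\label{eq:add}
\Phi(\eta_{\partial a})-\sum_{e\text{ at }a}\eta_{i(e)}\geq-1
\end{equation}
to $S_G$, by Lemma~\ref{lem:phi}(c). Hence $B\geq B_{\mathsf{LT}}-\kappa$, and $\delta_j^\star\leq\delta_{\mathsf R}$.

Given an intermediate word of normalized weight $x$, the output symbols are independent with mean $[1-\Omega(1-2x)]/2$. A source word with a single one has $x=\rho/(2\ri)+o(1)$ w.h.p. Therefore $\delta^\star_j\leq\delta_0$.

Next suppose that $0<\delta_{\mathsf R}<\delta_{\mathsf{GV}}$. Then
\[
B_{\mathsf{LT}}(\delta_{\mathsf R})=\ri-r>\ri-1+\Hb(\delta_{\mathsf R}).
\]
A rule for the LT graph with $W\leq\delta_{\mathsf R}$ that equals $1$ on all intermediate symbols has $S\leq\ri-1+\Hb(\delta_{\mathsf R})$. Raising $\eta_i$ to $1$ changes $S_G$ by at most $(d_i+1)(1-\eta_i)$. By \eqref{eq:mom}, there is thus a $c>0$ such that every nearly optimal rule has $\eta_i\leq1-c$ on a fraction at least $c$ of the intermediate symbols.

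The LT graph is exchangeable in these symbols and independent of the precode. So a fraction at least $c^{j+1}-o(1)$ of the sparse checks see only such symbols. By Lemma~\ref{lem:phi}(c) and compactness, \eqref{eq:add} holds with a uniform positive margin at these checks. Hence $B(\delta_{\mathsf R})>\rho$ and $\delta^\star_j<\delta_{\mathsf R}$.

Finally let $0\leq\delta<\min\{\delta_{\mathsf R},\delta_0\}$. The dense parity symbols of a nonzero source word are uniform. Thus, for any $\eps>0$, we have $|1-2x|\leq1-\rho/\ri+\eps$ except with exponentially small probability. Since $\Omega(1-2x)\leq\Omega(|1-2x|)$, the output has weight at most $\delta n$ with probability at most $2^{-c'n}$, where $c'>0$ does not depend on $j$. Choose $\alpha\in(0,1/2)$ with $r\Hb(\alpha)<c'$. A union bound then excludes all nonzero source words of normalized weight outside $[\alpha,1-\alpha]$.

Consider an intermediate word whose source part has normalized weight $y\in[\alpha,1-\alpha]$. The bits on the $j\kappa n$ source sockets are distributed as independent bits of mean $y$, conditioned on an event of probability at least $1/(j\kappa n+1)$. The word therefore belongs to the precode with probability at most
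\[
(j\kappa n+1)\,2^{-(\kappa+\rho)n}\big(1+(1-2\alpha)^j\big)^{\kappa n}.
\]
W.h.p.\ the LT graph maps only $2^{n(B_{\mathsf{LT}}(\delta)+o(1))}$ intermediate words to weight at most $\delta n$, and $B_{\mathsf{LT}}(\delta)<\kappa+\rho$. For large $j$, a union bound excludes these words too. Hence $\delta_j^\star\geq\delta$.
\end{proof}

The approximation conjectured in \cite{laz15} therefore becomes exact for the true minimum distance, as $j$ grows, if and only if $\delta_{\mathsf R}\leq\delta_0$. This is a condition on the size of the dense stage, and a larger $j$ cannot compensate for its failure.

\section{Conclusions}\label{sec:con}

An entropy inequality for two even words controls the second moment of the weight distribution of binary sparse-graph codes, at normalized weights up to $1/2$. For uniformly lifted protographs it shows that the average has the cumulative growth rate of almost every code. For Raptor codes with a systematic LDPC stage and a dense stage of linear size, it gives the growth rate and the minimum distance through a variational formula, whose truncation at depth $t$ has error $O(t^{-1/2})$.

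For general multi-edge type ensembles that are neither layered nor protograph ensembles, we have counted only words that may violate a vanishing fraction of the checks. Whether the same formula counts their codewords remains open. Lifts by circulant permutations and codes over larger fields are not covered.

\end{document}
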